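# EXACT CONDITIONS ON THE INCREMENTS OF WEIGHTS IN THE CENTRAL LIMIT THEOREM FOR L-STATISTICS WITH HÖLDER KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central limit theorem of Baklanov and Borisov for L-statistics requires neighbouring weights to differ by $o(n^{-3/2}\sigma_n)$, where $\sigma_n^2/n$ is the asymptotic variance. For a uniform sample and fixed kernels of Hölder smoothness $s$ on $[0,1]$, we find the smallest exponent that can replace $3/2$. It is $\max\{2-s/2,\,(7-s)/4,\,5/6\}$ for the class of all such kernels, $\max\{(7-s)/4,\,1/2\}$ for monotone kernels with $s\ge1$, and $2-1/(3-s)$ for kernels with a positive lower bound on the derivative and $1\le s<2$. If the resulting condition is relaxed by any unbounded factor, a chi-square limit can occur along a subsequence.

*Keywords:* order statistics, L-statistics, irregular weights, asymptotic normality, lower bounds, interpolation inequalities.

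## 1. INTRODUCTION

Throughout, $U_{n:1}\le\dots\le U_{n:n}$ are the order statistics of independent variables $U_1,\dots,U_n$ uniformly distributed on $[0,1]$, and $F_n$ is their right-continuous empirical distribution function. We study

$$L_n=\sum_{i=1}^n c_{ni}h(U_{n:i}),\tag{1}$$

where the kernel $h$ is continuous and the weights $c_{ni}$ are real numbers. A statistic $\sum c_{ni}H(X_{n:i})$ built from a sample with distribution function $F$ takes this form with $h=H\circ F^{-1}$, and our assumptions then concern this composition.

Put $c_n(t)=nc_{ni}$ on the *cell* $((i-1)/n,i/n]$, $c_n(0)=nc_{n1}$, and

$$\mu_n=\int_0^1c_nh\,dt,\qquad \psi_n(t)=\int_0^tc_n\,dh,\qquad \sigma_n^2=\operatorname{Var}\psi_n(U_1),\qquad \tilde c_n=\max_{i<n}|c_{n,i+1}-c_{ni}|.$$

Since $c_n$ is a step function, $\psi_n$ is defined even if $h$ has infinite variation. With $Z$ denoting a standard normal variable, the question is when

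$$\sqrt n\,(L_n-\mu_n)/\sigma_n\xrightarrow{d}Z.\tag{2}$$

The known answers are of three kinds. In the first, the weights are generated, exactly or asymptotically, by a fixed function [8], [10], [12].

In the second, the weights may be irregular but their size is restricted. Thus in [3] and [1, Theorem 4] a Taylor remainder is estimated through the absolute values of the weights; see also [11]. Beare and Kaji [2] characterized convergence of the quantile process in $L^1$, which gives a normal approximation when $\sup|c_n|=O(\sigma_n)$. For $h(t)=t$ there is no remainder, and Hecker [6] found a necessary and sufficient condition.

The third kind, and the closest to this paper, restricts the increments of the weights. Baklanov and Borisov [1, Theorem 5] proved (2) for kernels of bounded variation under the Lindeberg condition for the variables $\psi_n(U_i)$ and the condition

$$\tilde c_n=o(n^{-3/2}\sigma_n).\tag{3}$$

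Here the weights may change sign, and cancellation may make $\sigma_n$ much smaller than $\sup|c_n|$.

We determine how far (3) can be relaxed. For $s>0$, let $C^s$ consist of the functions on $[0,1]$ whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$. In particular, $C^1$ is the Lipschitz class. We consider three classes of nonconstant kernels in $C^s$, each with its own exponent:

$$\begin{array}{lll}
\mathcal A_s\ (s>0):&\text{all kernels},&\varkappa=\max\{2-s/2,\ (7-s)/4,\ 5/6\};\\[2pt]
\mathcal M_s\ (s\ge1):&\text{nondecreasing kernels},&\varkappa=\max\{(7-s)/4,\ 1/2\};\\[2pt]
\mathcal P_s\ (1\le s<2):&\operatorname{ess\,inf}h'>0,&\varkappa=2-1/(3-s).
\end{array}\tag{4}$$

We prove that *the condition $\tilde c_n=o(a_n\sigma_n)$ implies (2) for every kernel of the class if and only if $a_n=O(n^{-\varkappa})$.* Hence (3) is optimal even for increasing bi-Lipschitz kernels, while any additional Hölder smoothness improves it by a power of $n$. The improvement stops at $s=11/3$, and at $s=5$ for monotone kernels. Beyond these values the worst kernels are $(t-1/2)^2$ and $(t-1/2)^3$. Optimality refers to the classes in (4), and an individual kernel may allow more.

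The main difficulty is to show that nothing is worse than our examples, since $h'$ may have infinitely many zeros near which $\sigma_n$ gives little control of the weights. This is done by the interpolation inequality of Section 2. Section 3 contains the limit theorem and the examples.

Below, $\mathcal H$ is one of the classes (4) and $\theta=2-\varkappa$. Constants $C$ may depend on $s$, $h$ and other fixed parameters, but not on $n$ or the weights.

## 2. AN INTERPOLATION INEQUALITY

Let $\|\cdot\|_p$ be the norm of $L^p[0,1]$. Let $\|f\|_{(s)}$ be the largest of the uniform norms of $f,\dots,f^{(\lceil s\rceil-1)}$ and the Hölder constant of the last derivative. For a function $g$ with primitive $G$, put

$$\|g\|_*=\min_{b\in\mathbb R}\|G-b\|_2 .$$

If $c$ has bounded variation and $f$ is continuous, we define $\|cf'\|_*$ in the same way with $G(t)=\int_0^tc\,df$. Thus $\sigma_n=\|c_nh'\|_*$. Integration by parts and Minkowski's inequality give, respectively,

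$$\|cf'\|_*\le\Big(\|c\|_\infty+\int_0^1|dc|\Big)\|f\|_\infty,\qquad \|g\|_*\le\int_0^1|g(t)|\sqrt{t(1-t)}\,dt.\tag{5}$$

**THEOREM 1.** *Let $s>1$, $h\in\mathcal H$, and $\nu=1/(2\theta)$. Then, for every Lipschitz function $c$,*

$$\|ch''\|_*\le C\,\|ch'\|_*^{1-\nu}\,\|c\|_{(1)}^{\nu}.\tag{6}$$

*Explicitly, $\nu=\max\{2/(s+1),3/7\}$ for $\mathcal A_s$, $\nu=\max\{2/(s+1),1/3\}$ for $\mathcal M_s$, and $\nu=(3-s)/2$ for $\mathcal P_s$.*

*Remark.* Inequality (6) will bound the quadratic part of $L_n$ in terms of its linear part. The method of local polynomial approximation is familiar from inequalities of Gagliardo–Nirenberg type [9]; see [7] for versions involving products of derivatives of one function. Lemma 2 below uses the argument behind Glaeser's inequality [5]. Lemma 3 is an elementary relative of the results of Tarama and of Ghisi and Gobbino on the variation of roots of smooth functions (see [4]).

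In the first two lemmas, $P\not\equiv0$ is a real polynomial of degree at most 3, and $\varrho(x)$ is the distance from $x$ to its complex roots ($\varrho=\infty$ if there are none). With $\sup\varnothing=0$, put

$$M_i=\max_{[0,1]}|P^{(i)}|,\qquad m(r)=\sup\{|P(x)|:\ x\in[0,1],\ \varrho(x)\le4r\},\qquad 0<r\le1/8.$$

**LEMMA 1.** *Let $c$ be Lipschitz with $|c'|\le1$. For every interval $E\subset[0,1]$,*

$$\max_E|c|\,\max_E|P|\le C\Big(|E|^{-3/2}\|cP\|_*+|E|\max_E|P|\Big).\tag{7}$$

*If $\eta$ is smooth and $\|\eta\|_{(2)}\le C$, then $c(\eta P)'=u'+v$, where $u$ is Lipschitz, $u$ and $v$ vanish outside the support of $\eta$, and*

$$\|u\|_2+\|v\|_1\le C\big(r^{-3/2}\|cP\|_*+r\,m(r)\big).\tag{8}$$

*Proof.* By scaling and equivalence of norms on polynomials, every primitive of $P$ has $L^2(E)$-norm at least $C^{-1}|E|^{3/2}\max_E|P|$. For $x_0\in E$, some primitive of $(c-c(x_0))P$ has $L^2(E)$-norm at most $|E|^{5/2}\max_E|P|$. This gives (7).

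Take a smooth $\beta$ equal to 0 on $[0,1]$ and to 1 on $[4,\infty)$. Put

$$\zeta(x)=\prod_{P(z)=0}\beta\big(|x-z|^2/r^2\big),\qquad a=(\eta\zeta P)'/P=(\eta\zeta)'+\eta\zeta P'/P .$$

The function $a$ vanishes where $\varrho<r$. Elsewhere $|\zeta^{(i)}|+|P^{(i)}/P|\le C\varrho^{-i}$ for $i=1,2$. Therefore $|a|\le C/r$ and $|a'|\le C(1+\varrho^{-2})$, so that $\|a'\|_2\le Cr^{-3/2}$.

Let $\Psi$ be the primitive of $cP$ with $\|\Psi\|_2=\|cP\|_*$, and set

$$u=\Psi a,\qquad v=-\Psi a'+c\,\big(\eta(1-\zeta)P\big)' .$$

The terms containing $\Psi$ satisfy (8). The last term is supported in at most three intervals $E=[0,1]\cap[\operatorname{Re}z-3r,\operatorname{Re}z+3r]$, where $z$ is a root within distance $2r$ of $[0,1]$. For each of them, $r\le|E|\le6r$ and $\varrho\le4r$ on $E$. By Markov's inequality for polynomials, the $L^1(E)$-norm of this term is at most $C\max_E|c|\max_E|P|$. It remains to use (7). ∎

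**LEMMA 2.** *Let $k=1$, or let $k=2$ and $P\ge-16$ on $[-1,2]$. Then*

$$m(r)\le C(M_kr^k+1).\tag{9}$$

*If $\varrho\le1/2$ somewhere on $[0,1]$, then also $M_0\le C(M_k+1)$.*

*Proof.* We have $|P^{(k)}|\le CM_k$ in the complex disc of radius 2. For $k=1$, both claims follow by integrating $P'$ from a root.

Let $k=2$, $x\in[0,1]$, and $\varrho(x)\le4r$. Taylor's formula at $x$, evaluated at the nearest root and at $x\pm8r$, gives

$$|P(x)|\le4r|P'(x)|+CM_2r^2,\qquad 8r|P'(x)|\le|P(x)|+16+CM_2r^2.$$

Hence $|P(x)|+r|P'(x)|\le C(M_2r^2+1)$, which proves (9). The case $r=1/8$ and Taylor's formula give the second claim. ∎

**LEMMA 3.** *Let $0<\gamma\le2$ and $\|f'\|_{(\gamma)}\le1$. Suppose that a finite family of points $t_i\in[0,1]$ has at most $C_0$ members in any interval of length $\delta$, and that $|f(t_i)|\le C_0\delta|f'(t_i)|$ for all $i$. Then*

$$\sum_i|f'(t_i)|^{1/\gamma}\le C(C_0,\gamma).$$

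*Proof.* Put $\rho_i=(|f'(t_i)|/2)^{1/\gamma}$. Let $b_i=f''(t_i)$ if $\gamma>1$, and $b_i=0$ otherwise. By reflection, it suffices to sum over the points with $f'(t_i)\ne0$ and $b_if'(t_i)\ge0$.

Fix such a point and change the sign of $f$, if necessary, so that $p=f'(t_i)>0$. For $0\le x\le\min\{\rho_i,1-t_i\}$ we have $|f'(t_i+x)-p-b_ix|\le x^\gamma\le p/2$. Consequently,

$$|f'(t_i+x)|\le\tfrac32(p+b_ix),\qquad f(t_i+x)\ge(x/2-C_0\delta)(p+b_ix).$$

If $t_i+x$ belongs to the family, these inequalities force $x\le5C_0\delta$.

When several intervals $[t_i,t_i+\rho_i]$ have a common point, all their left ends lie in the interval that starts first, and hence within $5C_0\delta$ of each other. So the intervals have bounded overlap. Since they lie in $[0,2]$, the sum of the $\rho_i$ is bounded. ∎

*Proof of Theorem 1.* Write $q=h'$ and let $\psi$ be the primitive of $cq$ with $\|\psi\|_2=\|cq\|_*$. By homogeneity we may assume $\|c\|_{(1)}=1$.

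*The class $\mathcal P_s$.* Let $0<\delta\le1$ and $\|\psi\|_2\le C\delta^2$. It suffices to prove $\|cq'\|_*\le C\delta^{s-1}$. Divide $[0,1]$ into equal intervals $J$ with $\delta/2\le|J|\le\delta$. If $c$ has no zero in $J$, then $\psi$ is monotone there. Hence in all cases

$$\int_J\psi^2\ge\frac{|J|^3}{12}\big(\min q\cdot\min_J|c|\big)^2 .$$

Since $\max_J|c|\le\min_J|c|+\delta$, summation gives $\|c\|_2\le C\delta$. The polygonal interpolant $\bar q$ of $q$ on this partition satisfies $|q-\bar q|\le C\delta^{s-1}$ and $|\bar q'|\le C\delta^{s-2}$. By (5),

$$\|cq'\|_*\le2\|q-\bar q\|_\infty+\|c\bar q'\|_1\le C\delta^{s-1}.$$

*The classes $\mathcal A_s$ and $\mathcal M_s$.* The spaces $C^s$ are nested, so only two cases need proof:

- $1<s\le11/3$, where we put $k=1$;
- $11/3<s\le5$ and $q\ge0$, where we put $k=2$.

Assume $\|h\|_{(s)}\le1$. Let $0<\delta\le1$ and $\|\psi\|_2\le\delta^{s+1}$. Again we must prove $\|cq'\|_*\le C\delta^{s-1}$.

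*Step 1: localization.* Cover $[0,1]$, with bounded overlap, by intervals $J\subset[0,1]$ of length at most $\delta$. For $k=1$, take all lengths comparable to $\delta$. For $k=2$, take a Whitney-type covering with

$$|J|\asymp\min\big\{\delta,\ \max\{\delta^{8/5},\operatorname{dist}(J,\{0,1\})\}\big\},$$

such that the concentric interval $3J$ lies in $[0,1]$, apart from a bounded number of *exceptional* intervals of length $\asymp\delta^{8/5}$. In both cases the covering is chosen with a smooth partition of unity $\{\eta_J\}$ satisfying $|\eta_J^{(i)}|\le C|J|^{-i}$ for $i\le2$. Each $\eta_J$ vanishes outside $J$ and near those ends of $J$ that lie in $(0,1)$.

For $J=[t_0,t_0+d]$, let $P_J$ be the Taylor polynomial of $q$ at $t_0$ of degree $\lceil s\rceil-2$. Put

$$\hat c(x)=d^{-1}c(t_0+xd),\qquad \hat q(x)=d^{1-s}q(t_0+xd),\qquad P(x)=d^{1-s}P_J(t_0+xd),$$

$$M_J=\max_{[0,1]}|P|,\qquad S_J=1+d^{-s-3/2}\|\psi\|_{L^2(J)}.$$

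Then $|\hat c'|\le1$, $|\hat q-P|\le1$ on $[0,1]$, and $\|\hat c\hat q\|_*\le S_J$. If $k=2$ and $J$ is not exceptional, then $P\ge-2^{s-1}\ge-16$ on $[-1,2]$.

Fix a sufficiently large constant $A\ge1$ and discard the intervals with $M_J<A$. All further sums run over the remaining intervals. The function $q-\sum\eta_JP_J$ is bounded by $C\delta^{s-1}$. By (5), it is enough to prove

$$\sum_J\|c(\eta_JP_J)'\|_*\le C\delta^{s-1}.\tag{10}$$

By (7) with $E=[0,1]$,

$$\|\hat cP\|_*\le S_J+\|\hat c\|_\infty\le S_J+C\big(\|\hat cP\|_*/A+1\big).$$

For large $A$ this gives $\|\hat cP\|_*\le CS_J$. Rescaling (8) and using (5), we obtain, for every $r\le1/8$,

$$\|c(\eta_JP_J)'\|_*\le C\,d^{s}\Big(\sqrt d+\max_{t\in J}\sqrt{t(1-t)}\Big)\big(S_Jr^{-3/2}+r\,m(r)\big).\tag{11}$$

Call $J$ *peripheral* if $k=2$ and $\operatorname{dist}(J,\{0,1\})<\delta$.

*Step 2: nonperipheral intervals.* These have $d\asymp\delta$, so $\sum\delta S_J^2\le C$. Call such an interval *critical* if $P$ has a root within distance $1/2$ of $[0,1]$.

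For a noncritical interval take $r=1/8$. Then $m(r)=0$, and the right side of (11) is at most $C\delta^sS_J^2$. For a critical interval take $r=\frac18M_J^{-1/(k+4)}$. By (9) and the inequalities $M_k\le CM_J$ and $S_Jr^{-3/2}\le S_J^2+r^{-3}$, the right side of (11) is at most

$$C\delta^s\big(S_J^2+M_J^{3/(k+4)}\big).$$

It remains to bound the sum of $\delta M_J^{3/(k+4)}$ over the critical intervals.

If $s\le2$ there are none. Otherwise put $\gamma=s-1-k\in(0,2]$. The restrictions $s\le11/3$ for $k=1$ and $s\le5$ for $k=2$ say precisely that

$$3/(k+4)\le1/\gamma .$$

For large $A$, Lemma 2 gives $M_k\ge M_J/C$. Also $|\hat q^{(i)}-P^{(i)}|\le1$ on $[0,1]$ for $i\le k$. Thus each critical interval contains a point $t_J$ with

$$|q^{(k)}(t_J)|\ge C^{-1}M_J\delta^{\gamma},\qquad |q^{(k-1)}(t_J)|\le C\delta\,|q^{(k)}(t_J)|.$$

Lemma 3 with $f=q^{(k-1)}$ yields $\sum\delta M_J^{1/\gamma}\le C$. Hence the nonperipheral intervals contribute at most $C\delta^{s-1}$ to (10).

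*Step 3: peripheral intervals.* For these,

$$\max_{t\in J}t(1-t)\le Cd,\qquad S_J\le2\delta^{s+1}d^{-s-3/2},\qquad M_1\le Cd^{2-s},\qquad M_2\le Cd^{3-s}.$$

Take $r=d^{1/6}/8$. If $J$ is not exceptional, (9) with $k=2$ bounds the right side of (11) by $C(\delta^{s+1}d^{-5/4}+d^4)$. If $J$ is exceptional, (9) with $k=1$ bounds it by $C(\delta^{s+1}d^{-5/4}+d^{5/2})$, where $d\asymp\delta^{8/5}$.

The lengths lie between $C^{-1}\delta^{8/5}$ and $\delta$, and each dyadic range contains a bounded number of them. The total is therefore at most $C(\delta^{s-1}+\delta^4)\le C\delta^{s-1}$. This establishes (10) and Theorem 1. ∎

## 3. NORMAL APPROXIMATION

### 3.1. Asymptotic normality

**THEOREM 2.** *Let $h\in\mathcal H$, let $\varkappa$ be given by (4), and suppose that $\sigma_n>0$ and*

$$\tilde c_n=o(n^{-\varkappa}\sigma_n).\tag{12}$$

*Then (2) holds.*

*Remark.* No Lindeberg condition is assumed. As an illustration, let $h$ be smooth and nonconstant, and let $c_{ni}=\sin(\lambda_ni/n)-\sin(\lambda_n(i-1)/n)$ with $\lambda_n\to\infty$ and $\lambda_n=o(n)$. Then $\sigma_n^2\to\frac12\int (h')^2$ and $\tilde c_n\asymp\lambda_n^2/n^2$. Condition (3) requires $\lambda_n=o(n^{1/4})$. Theorem 2 allows $\lambda_n=o(n^{7/12})$, and $\lambda_n=o(n^{3/4})$ if $h$ is monotone.

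Put $t_i=(i-\frac12)/n$ and $V_i=U_{n:i}-t_i$. For $0\le k\le n$ let $D_k=U_{n:k+1}-U_{n:k}$, where $U_{n:0}=0$ and $U_{n:n+1}=1$.

**LEMMA 4.** *For every integer $j\ge2$ and all real $G_0,\dots,G_n$,*

$$\mathbb E\Big|\sum_{i=1}^n(G_i-G_{i-1})V_i^j\Big|\le C_j\,n^{-j/2}\Big(\frac1n\sum_{k=0}^nG_k^2\Big)^{1/2}.$$

*Proof.* The sum equals

$$G_nV_n^j-G_0V_1^j-\sum_{k=1}^{n-1}G_k(V_{k+1}^j-V_k^j).$$

Put $\xi_k=V_{k+1}-V_k=D_k-1/n$. The usual moment bounds for beta distributions give, for $p\ge1$,

$$\mathbb E|V_k|^p\le C_p(n+1-k)^{p/2}n^{-p},\qquad \mathbb E|V_1|^p+\mathbb E|\xi_k|^p\le C_pn^{-p}.$$

Moreover,

$$\bar\xi_k:=\mathbb E(\xi_k\mid U_{n:1},\dots,U_{n:k})=\frac{1-U_{n:k}}{n+1-k}-\frac1n=-\frac{V_k+1/(2n)}{n+1-k}.$$

Write $V_{k+1}^j-V_k^j=jV_k^{j-1}(\xi_k-\bar\xi_k)+R_k$. Then

$$|R_k|\le j|V_k|^{j-1}|\bar\xi_k|+C_j\xi_k^2(|V_k|+|\xi_k|)^{j-2}.$$

Since $j\ge2$, Hölder's inequality gives $\mathbb E|R_k|\le C_jn^{-j/2-1}$. The same bound holds for $\mathbb E|V_1|^j$ and $\mathbb E|V_n|^j$. The variables $V_k^{j-1}(\xi_k-\bar\xi_k)$ are martingale differences with second moments at most $C_jn^{-j-1}$. Orthogonality and the Cauchy–Schwarz inequality finish the proof. ∎

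*Proof of Theorem 2.* Rescale the weights so that $\sigma_n=1$. We may assume $s\le11/3$ for $\mathcal A_s$ and $s\le5$ for $\mathcal M_s$.

Put $K=\|c_n\|_\infty+n^2\tilde c_n$. The variation of $c_n$ is at most $n^2\tilde c_n$. Applying (5) to $c_n-c_n(0)$ gives

$$|c_n(0)|\,\|h'\|_*\le1+2n^2\tilde c_n\|h\|_\infty .$$

Since $h$ is nonconstant, it follows that $K=o(n^\theta)$.

For continuous $f$, put $T_n(f)=\sqrt n\,\big(\sum c_{ni}f(U_{n:i})-\int c_nf\big)$. The sum here equals $n^{-1}\sum c_n(F_n(U_i))f(U_i)$, and $|c_n(x)-c_n(y)|\le K(|x-y|+1/n)$. Compare it with $n^{-1}\sum c_n(U_i)f(U_i)$ and use $\mathbb E\sup_t|F_n(t)-t|\le Cn^{-1/2}$. Together with (5), this yields

$$\mathbb E|T_n(f)|+\|c_nf'\|_*\le CK\|f\|_\infty.\tag{13}$$

Extend $h$ to a compactly supported function of smoothness $s$ on $\mathbb R$. Convolve it, at scale $\ell=n^{-\theta/s}$, with a smooth compactly supported function of integral one having sufficiently many vanishing moments. The result $g$ satisfies, on the whole line,

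$$|g^{(j)}-h^{(j)}|\le C\ell^{s-j}\quad(0\le j<s),\qquad |g^{(j)}|\le C_j(1+\ell^{s-j})\quad(j\ge0).\tag{14}$$

As $K\ell^s\to0$, (13) shows that $T_n(h-g)\to0$ in probability and $\|c_ng'\|_*\to1$. It remains to prove $T_n(g)\xrightarrow{d}Z$.

*The case $s\le1$.* Here $\ell=n^{-1/2}$, and we apply the argument of [1] to $g$. Integration by parts gives

$$T_n(g)=-\sqrt n\int_0^1\Big(\int_t^{F_n(t)}c_n(x)\,dx\Big)g'(t)\,dt .$$

Replacing $c_n(x)$ by $c_n(t)$ causes an error whose mean absolute value is at most $CKn^{-1/2}\|g'\|_\infty\le CK\ell^s\to0$. What remains is $n^{-1/2}$ times a sum of $n$ independent identically distributed centered variables. They have variance $\|c_ng'\|_*^2\to1$ and are bounded by $CK=o(\sqrt n)$, so Lindeberg's theorem applies.

*The case $s>1$.* Now $\theta\le3/2$ and $\varepsilon:=1/2-\theta/s>0$ in all three classes. By (14),

$$K\sup|g^{(j)}|=o(n^{3/2})+o(n^{j/2-j\varepsilon}).\tag{15}$$

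Fix $N\ge3$ with $(N+1)\varepsilon\ge1/2$. The average of $g(t+V_i)$ over the $i$th cell differs from $g(U_{n:i})$ by at most $n^{-2}\sup|g''|$. Expand $g(t+V_i)$ in powers of $V_i$. By (15) and the bound $\mathbb E|V_i|^{N+1}\le Cn^{-(N+1)/2}$,

$$T_n(g)=\sum_{j=1}^N\frac{\sqrt n}{j!}\sum_{i=1}^n\Big(\Gamma_j\big(\tfrac in\big)-\Gamma_j\big(\tfrac{i-1}n\big)\Big)V_i^j+o_P(1),\tag{16}$$

where $\Gamma_j$ is the primitive of $c_ng^{(j)}$ with zero mean. We claim that

$$\|\Gamma_j\|_2=\|c_ng^{(j)}\|_*=o(n^{(j-1)/2}),\qquad 2\le j\le N.\tag{17}$$

For $j\ge4$ this follows from (13) and (15). For $j=3$ and $s\le3$ it follows from (13) and (14), because then $K=o(n)$.

For the other cases, let $\bar c$ be the polygonal function through the points $(t_i,nc_{ni})$, constant on $[0,t_1]$ and $[t_n,1]$. Then $\|\bar c\|_{(1)}\le K$. The function $\int_0^t(c_n-\bar c)$ vanishes at every $t_i$ and is bounded by $K/n^2$. Integration by parts and (15) give

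$$\sup_t\Big|\int_0^t(c_n-\bar c)g^{(j)}\Big|\to0,\qquad 1\le j\le3.\tag{18}$$

By (5) and (14), we also have

$$\|\bar c\,(g-h)^{(j)}\|_*\le CK\ell^{s-j+1}=o(n^{(j-1)/2}),\qquad 1\le j<s+1.$$

In particular $\|\bar ch'\|_*\to1$, and Theorem 1 gives

$$\|\bar ch''\|_*\le CK^{1/(2\theta)}=o(n^{1/2}).$$

This proves (17) for $j=2$.

If $s>3$, then either $h'$ is constant, or Theorem 1 applies to $h'\in\mathcal A_{s-1}$ with $\nu=\max\{2/s,3/7\}$. Since $\nu(2\theta-1)=\nu(s-1)/2\le1$, in both cases

$$\|\bar ch'''\|_*\le C\|\bar ch''\|_*^{1-\nu}K^\nu=o\big(n^{(1-\nu)/2+\theta\nu}\big)=o(n).$$

This completes the proof of (17).

The polygonal interpolant of $\Gamma_j$ at the points $k/n$ differs from $\Gamma_j$ by at most $n^{-2}K\sup|g^{(j+1)}|=o(n^{(j-1)/2})$. Hence $n^{-1}\sum_k\Gamma_j(k/n)^2=o(n^{j-1})$ for $j\ge2$. By Lemma 4, all terms of (16) with $j\ge2$ tend to zero in probability.

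For $j=1$, let $G_k=\Gamma_1(k/n)-b$, with $b$ chosen so that $\sum_{k=0}^nG_k=0$. For any sequence with zero sum, summation by parts gives

$$\sum_{i=1}^n(G_i-G_{i-1})V_i=-\sum_{k=0}^nG_kD_k-\frac{G_0+G_n}{2n}.\tag{19}$$

Let $\Psi$ be the primitive of $\bar cg'$ with zero mean. By (18) and (15), $\|\Psi-\Gamma_1\|_\infty\to0$, $\|\Psi\|_2\to1$, and $\|\Psi''\|_\infty=o(n^{3/2})$. The classical inequality [9]

$$\|\Psi'\|_2^2\le C\|\Psi\|_2\big(\|\Psi\|_2+\|\Psi''\|_2\big)$$

shows that $\Psi$ and $\Psi^2$ have variation $o(n)$. Comparing their Riemann sums with their integrals, we find

$$\frac1n\sum_{k=0}^nG_k^2\to1,\qquad \max_k|G_k|=o(\sqrt n).$$

This is the situation of [6]. Represent the spacings as $D_k=E_k/(E_0+\dots+E_n)$ with independent standard exponential variables $E_k$. By Lindeberg's theorem,

$$\sqrt n\sum_kG_kD_k=\frac{n}{E_0+\dots+E_n}\cdot\frac1{\sqrt n}\sum_kG_k(E_k-1)\xrightarrow{d}Z .$$

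With (16) and (19), this proves Theorem 2. ∎

### 3.2. Lower bounds

**THEOREM 3.** *Let $\mathcal H$ and $\varkappa$ be as in (4), and let $a_n>0$ satisfy $\limsup n^{\varkappa}a_n=\infty$. Then there are a fixed kernel $h\in\mathcal H$ and weights $c_{ni}$ such that*

$$\inf_n\sigma_n>0,\qquad \tilde c_n=o(a_n\sigma_n),\qquad \|\psi_n\|_\infty=o(\sqrt n\,\sigma_n),\tag{20}$$

*while $(L_n-\mu_n)/d_n\xrightarrow{d}Z^2$ along a subsequence, for some $d_n>0$. One can take $h(t)=(t-\frac12)^2$ for $\mathcal A_s$ with $s\ge11/3$, and $h(t)=(t-\frac12)^3$ for $\mathcal M_s$ with $s\ge5$.*

*Remark.* The last relation in (20) implies the Lindeberg condition. For $s\ge1$, the examples therefore satisfy every hypothesis of [1, Theorem 5] except (3). By the convergence of types theorem, no other centering or norming makes them asymptotically standard normal.

Theorems 2 and 3 together give the result announced in Section 1.

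**COROLLARY.** *Let $a_n>0$. The conditions $\sigma_n>0$ and $\tilde c_n=o(a_n\sigma_n)$ imply (2) for all $h\in\mathcal H$ and all weights if and only if $a_n=O(n^{-\varkappa})$.*

For a smooth function $w$, let $T_n(w,f)$ denote $T_n(f)$ with the weights $\int_{(i-1)/n}^{i/n}w$. Let $\bar w$ be the step function of the cell averages of $w$, and let $B$ be a Brownian bridge.

**LEMMA 5.** *Let $w_n$ be smooth, let $f_n$ be Lipschitz, and let $1\le\lambda_n=o(\sqrt n)$. Denote by $\Lambda_n$ the $1/\lambda_n$-neighbourhood of the support of $w_n$ in $[0,1]$. Suppose that*

(i) $\big(\lambda_n\|w_n\|_\infty+\|w_n'\|_\infty+\lambda_n^{-1}\|w_n''\|_\infty\big)\int_{\Lambda_n}|f_n'|\le C$;

(ii) *the signed measures $-\frac12w_n'f_n'\,dt$ converge weakly to a measure $\pi$;*

(iii) $\sqrt n\,\|w_nf_n'\|_*\to0$.

*Then*

$$\sqrt n\,T_n(w_n,f_n)\xrightarrow{d}\int B^2\,d\pi,\qquad \sup_t\Big|\int_0^t\bar w_n\,df_n\Big|=O(1/\lambda_n).$$

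*Proof.* The second claim is immediate from (i). Let $W_n(t)=\int_0^tw_n$ and $B_n(t)=\sqrt n(F_n(t)-t)$. Integration by parts gives

$$\sqrt n\,T_n(w_n,f_n)=-n\int_0^1\big(W_n(F_n(t))-W_n(t)\big)f_n'(t)\,dt+n\int_0^1(w_n-\bar w_n)f_n\,dt .$$

The function $\int_0^t(w_n-\bar w_n)$ is bounded by $n^{-2}\|w_n'\|_\infty$. It vanishes at the points $k/n$ and, for large $n$, outside $\Lambda_n$. So the last term is $O(1/n)$.

With probability tending to one, $\sup_t|F_n(t)-t|<1/\lambda_n$. On this event, Taylor's formula and (i) show that the first term equals

$$-\sqrt n\int w_nf_n'B_n\,dt-\frac12\int w_n'f_n'B_n^2\,dt+O\big(\lambda_nn^{-1/2}\|B_n\|_\infty^3\big).$$

The linear term is centered with variance $n\|w_nf_n'\|_*^2\to0$, and the remainder is $o_P(1)$. By Donsker's theorem and the Skorokhod representation, we may assume that $B_n\to B$ uniformly almost surely. The measures in (ii) have bounded total variation by (i), so the quadratic term converges to $\int B^2d\pi$. ∎

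*Proof of Theorem 3.* Pass to a subsequence on which $n^\varkappa a_n\to\infty$, and choose on it $\omega_n\to\infty$ with $\omega_n\le\ln n$ and $\omega_n^6\le n^\varkappa a_n$. It suffices to find $h\in\mathcal H$ and smooth $w_n$ such that, along a further subsequence,

$$\sqrt n\,T_n(w_n,h)\xrightarrow{d}B(\tfrac12)^2,\qquad \sqrt n\,\|w_n'\|_\infty=o(\omega_n^5n^\theta),\qquad \omega_n\sup_t\Big|\int_0^t\bar w_n\,dh\Big|\to0.\tag{21}$$

Indeed, on that subsequence put $c_n=e_n+\omega_n\sqrt n\,\bar w_n$ with $e_n\in\{1,3\}$. By the triangle inequality, one of the two choices gives $\sigma_n\ge\|h'\|_*>0$. For all other $n$ put $c_n\equiv1$. On the subsequence,

$$\tilde c_n\le n^{-3/2}\omega_n\|w_n'\|_\infty=o(\omega_n^6n^{-\varkappa}),\qquad \|\psi_n\|_\infty=o(\sqrt n),$$

so (20) holds. Since $T_n(1,h)=O_P(1)$, we also have there

$$4\sqrt n\,(L_n-\mu_n)/\omega_n\xrightarrow{d}4B(\tfrac12)^2\overset{d}{=}Z^2 .$$

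*First construction: one critical point.* Let $k=2$ for $\mathcal A_s$ with $s\ge11/3$, and $k=3$ for $\mathcal M_s$ with $s\ge5$. In both cases $\theta=1/2+k/3$. Choose a smooth $v$ supported in $[-1,1]$ with

$$\int x^{k-1}v(x)\,dx=0,\qquad \frac{k(k-1)}2\int x^{k-2}v(x)\,dx=1,$$

and put

$$h(t)=(t-\tfrac12)^k,\qquad \lambda_n=\omega_nn^{1/3},\qquad w_n(t)=\lambda_n^{k-1}v\big(\lambda_n(t-\tfrac12)\big).$$

We apply Lemma 5 with $f_n=h$. Condition (i) holds because $\int_{\Lambda_n}|h'|\le C\lambda_n^{-k}$. Integration by parts shows that the measures in (ii) have total mass one, so they converge to the unit mass at $1/2$. The function $\int_0^tw_nh'$ is $O(1/\lambda_n)$ and vanishes for $|t-\frac12|>1/\lambda_n$. Hence $\sqrt n\,\|w_nh'\|_*\le C\sqrt n\,\lambda_n^{-3/2}\to0$. Finally, $\sqrt n\,\|w_n'\|_\infty\le C\omega_n^kn^\theta$. This proves (21).

*Second construction: oscillation.* Since $\mathcal M_s\subset\mathcal A_s$, three cases remain. We choose the frequencies as follows:

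$$\begin{array}{lll}
\text{(a)}&\mathcal A_s,\ 0<s<1:&\lambda_n=n^{1/2}/\omega_n;\\
\text{(b)}&\mathcal M_s,\ 1\le s<5:&\lambda_n=\omega_nn^{1/4};\\
\text{(c)}&\mathcal P_s,\ 1\le s<2:&\lambda_n=\omega_nn^{1/(6-2s)}.
\end{array}$$

In each case, for large $n$,

$$\lambda_n=o(\sqrt n),\qquad \sqrt n=o(\lambda_n^2),\qquad \sqrt n\,\lambda_n^{s-1}\le\omega_n^4n^\theta.\tag{22}$$

Take disjoint closed intervals $I_j\subset(0,1)$, $j\ge1$, converging to the point $1/2$. Choose a smooth $\tilde\chi_j\ge0$ supported in $I_j$ and equal to one on an open interval $O_j$. Choose a smooth $\chi_j$ with compact support in $O_j$ and $\int\chi_j^2=1$. With constants $A_j>0$ to be fixed below, put

$$u_{jn}(t)=\chi_j(t)\cos\lambda_nt,\qquad f_{jn}=A_j\lambda_n^{-s}u_{jn},\qquad w_{jn}=-4A_j^{-1}\lambda_n^{s-2}u_{jn}.$$

Let $p_{jn}$ equal $0$ in case (a), $\|f_{jn}'\|_\infty$ in case (b), and $1$ in case (c). Define

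$$h_{jn}=f_{jn}\ \text{ in cases (a), (c)},\qquad h_{jn}(t)=f_{jn}(t)+p_{jn}\int_0^t\tilde\chi_j\ \text{ in case (b)}.$$

In case (b), $h_{jn}$ is nondecreasing and $p_{jn}\le C_jA_j\lambda_n^{1-s}$. Since $\|u_{jn}\|_{(s)}\le C_j\lambda_n^s$, we can fix $A_j$ so small that $\|h_{jn}\|_{(s)}\le2^{-j-1}$ whenever $\lambda_n\ge1$.

For indices $n_1<n_2<\dots$ still to be chosen, let

$$h=\sum_jh_{jn_j}\ \text{ in cases (a), (b)},\qquad h(t)=t+\sum_jh_{jn_j}(t)\ \text{ in case (c)}.$$

Then $h$ belongs to the required class. On $O_j$ it equals $f_{jn_j}(t)+p_{jn_j}t$ plus a constant, whatever the other indices are.

Fix $j$ and let $n\to\infty$. The pair $(w_{jn},f_{jn})$ satisfies condition (i) of Lemma 5. Moreover,

$$-\tfrac12w_{jn}'f_{jn}'=2\lambda_n^{-2}(u_{jn}')^2,\qquad w_{jn}f_{jn}'=-2\lambda_n^{-2}(u_{jn}^2)' .$$

The first identity and the Riemann–Lebesgue lemma give (ii) with $d\pi=\chi_j^2\,dt$. The second identity and (22) give (iii). Thus

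$$\sqrt n\,T_n(w_{jn},f_{jn})\xrightarrow{d}\int\chi_j^2B^2\,dt .$$

To treat the linear part of the kernel, put $W_{jn}(t)=\int_0^tw_{jn}$. Integration by parts gives $\|W_{jn}\|_\infty\le C_j\lambda_n^{s-3}$. Hence in all three cases

$$\sqrt n\,p_{jn}\|W_{jn}\|_\infty\to0 .$$

If $\sum G_k=0$, then $\mathbb E(\sum G_kD_k)^2=\sum G_k^2/((n+1)(n+2))$. So (19) gives $\mathbb E|T_n(w_{jn},\mathrm{id})|\le C\|W_{jn}\|_\infty$, and the linear part does not affect the limit above. Its contribution to $\int_0^t\bar w_{jn}\,dh$ is at most $p_{jn}\|W_{jn}\|_\infty=o(n^{-1/2})$. Also, by (22),

$$\sqrt n\,\|w_{jn}'\|_\infty\le C_j\omega_n^4n^\theta .$$

For large $n$, the support of $\bar w_{jn}$ lies in $O_j$. With probability tending to one, so do all the order statistics to which it gives nonzero weight. On this event the statistic depends on the kernel only through its restriction to $O_j$, and it is unchanged by adding a constant to the kernel.

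We can therefore choose $n=n_j>n_{j-1}$ so large that each of the following is at most $1/j$, regardless of the other indices:

- the Lévy distance between the laws of $\sqrt n\,T_n(w_{jn},h)$ and $\int\chi_j^2B^2\,dt$;
- the ratio $\sqrt n\,\|w_{jn}'\|_\infty/(\omega_n^5n^\theta)$;
- the quantity $\omega_n\sup_t|\int_0^t\bar w_{jn}\,dh|$.

Since $\int\chi_j^2B^2\,dt\to B(\frac12)^2$ almost surely, (21) holds along $(n_j)$ with $w_{n_j}=w_{jn_j}$. This completes the proof of Theorem 3. ∎

## REFERENCES

1. E. A. Baklanov and I. S. Borisov, Probability inequalities and limit theorems for generalized L-statistics, *Lith. Math. J.*, **43**(2) (2003).
2. B. K. Beare and T. Kaji, A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$, *Bernoulli*, to appear; arXiv:2502.01254.
3. H. Chernoff, J. L. Gastwirth, and M. V. Johns, Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation, *Ann. Math. Statist.*, **38**(1), 52–72 (1967).
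4. M. Ghisi and M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, arXiv:1107.2694 (2011).
5. G. Glaeser, Racine carrée d'une fonction différentiable, *Ann. Inst. Fourier*, **13**(2), 203–210 (1963).
6. H. Hecker, A characterization of the asymptotic normality of linear combinations of order statistics from the uniform distribution, *Ann. Statist.*, **4**(6), 1244–1246 (1976).
7. F. Marbach, A family of interpolation inequalities involving products of low-order derivatives, arXiv:2306.06668 (2023).
8. D. M. Mason and G. R. Shorack, Necessary and sufficient conditions for asymptotic normality of L-statistics, *Ann. Probab.*, **20**(4), 1779–1803 (1992).
9. L. Nirenberg, On elliptic partial differential equations, *Ann. Scuola Norm. Sup. Pisa (3)*, **13**, 115–162 (1959).
10. R. Norvaiša, The central limit theorem for L-statistics, *Studia Sci. Math. Hungar.*, **33**, 209–238 (1997).
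11. S. M. Stigler, Linear functions of order statistics, *Ann. Math. Statist.*, **40**(3), 770–788 (1969).
12. S. M. Stigler, Linear functions of order statistics with smooth weight functions, *Ann. Statist.*, **2**(4), 676–693 (1974).
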